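# Are Resolvent Expansions Necessary? Short Proofs of Convergence Rates in Non-Identified Linear Models

Claude

*Autonomous unpublished manuscript*

**Abstract.** Babii and Florens obtained convergence rates for regularized estimators in linear inverse models whose operator is estimated and possibly not injective. This paper gives shorter proofs. For the Tikhonov estimator under a power source condition, the $L_2$ rate follows from one inequality, proved by expanding two squares. The same inequality yields the $L_\infty$ rate when the source exponent exceeds one, the underlying measure is finite, and the adjoint is controlled in the $L_2\to L_\infty$ norm. For general spectral schemes, we prove the $L_2$ rate without operator monotone functions, under a logarithmic source condition or a power one with exponent at most two, below the qualification of the scheme. The $L_\infty$ rate stated for general schemes in the 2017 version of their paper is false as printed, and we prove a corrected version.

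## 1 Introduction

Instrumental regressions, whether nonparametric or functional, lead to a linear equation

$$K\varphi=r$$

in which both $K$ and $r$ are estimated. If $K$ is not injective, the data determine only the projection $\varphi_1$ of $\varphi$ on $\mathcal N(K)^\perp$. The main result of Babii and Florens (2017), henceforth BF, is the rate at which regularized estimators approach $\varphi_1$ in mean square. It is their Theorem 1 for the Tikhonov estimator and their Theorem 8 for general spectral schemes. We reprove both at full strength, and we also treat the uniform rates.[^1]

For the Tikhonov estimator, BF follow the method of Darolles, Fan, Florens, and Renault (2011). They split the error into four terms, expand a difference of resolvents, split the result again, and bound each random operator that appears. For the uniform rate they repeat this and add a resolvent inequality of Rajan (2003).

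We instead insert the population solution into the two first-order conditions of the sample problem. The error is bounded by the two residuals, because the cross terms cancel when their squares are expanded. No function of the estimated operator has to be bounded, and one inequality serves for both norms.

For general schemes, BF compare $s(\hat K^*\hat K)$ with $s(K^*K)$, where $s$ is the source function. This requires the operator monotonicity of $s$ and an inequality of Mathé and Pereverzev (2002). Related analyses rely on estimates for fractional powers (Vainikko and Veretennikov, 1986), on operator monotonicity (Bauer, Pereverzev, and Rosasco, 2007), or on the Cordes inequality (Blanchard and Mücke, 2018). We never make this comparison. For a spectral projection of $\hat K^*\hat K$ the triangle inequality suffices, and the squared residual of a scheme is an average of such projections.

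The ingredients have precedents.

- Lemma 1 is an estimate of the type introduced by Prager and Synge (1947), written for the augmented system of least squares (Björck, 1996). Clason, Kaltenbacher, and Wachsmuth (2016) use duality estimates of this type for the discretization error of Tikhonov regularization.
- For a known operator, bounding the bias through spectral projections goes back to Neubauer (1997). For general schemes, see Albani, Elbau, de Hoop, and Scherzer (2016, Proposition 2.3) and Hohage and Weidling (2017, Theorem 3.3).
- Comparing two operators after adding a multiple of the identity is a common device in learning theory.

Our contribution is to apply these ideas to the estimation error of the operator, where they replace the perturbation arguments above. The proofs use none of the cited results, only the spectral theorem and the polar decomposition.

[^1]: Theorem numbers refer to the version of June 2017. The version of September 2018 restates its Theorems 1 and 2 for finite samples, and our bounds also give those statements up to the values of the constants. We have not examined the proofs in the 2025 journal version. We do not discuss the results of BF on inference.

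## 2 Consistency and rates of convergence

Let $K:\mathcal E\to\mathcal F$ be a bounded operator between real Hilbert spaces, and let $r=K\varphi$. Write $\varphi=\varphi_0+\varphi_1$ with $\varphi_0\in\mathcal N(K)$ and $\varphi_1\in\mathcal N(K)^\perp$. We observe $\hat r$ and a bounded operator $\hat K$ with adjoint $\hat K^*$. For a deterministic $\alpha=\alpha_n\in(0,1]$, the Tikhonov estimator is

$$\hat\varphi=(\alpha I+\hat K^*\hat K)^{-1}\hat K^*\hat r .$$

With the scaled residual $\hat w=(\hat r-\hat K\hat\varphi)/\alpha$, its normal equation reads

$$\hat\varphi=\hat K^*\hat w,\qquad \hat r=\hat K\hat\varphi+\alpha\hat w. \tag{1}$$

Put $\Delta=\hat K-K$. The symbol $\lesssim$ hides a constant that depends only on the fixed quantities in the assumptions, such as $\beta$, $\|K\|$ and $\|\psi\|$, and never on $n$ or $\alpha$.

**Assumption 1.** *$\varphi_1=(K^*K)^{\beta/2}\psi$ for some $\beta>0$ and $\psi\in\mathcal E$.*

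**Assumption 2.** *(i) $\mathbb E\|\hat r-\hat K\varphi\|^2\le\delta_n$; (ii) $\mathbb E\|\Delta\varphi_0\|^2\le\rho_{1,n}$; (iii) $\mathbb E\|\Delta\|^2\le\rho_{2,n}$.*

BF print (ii) without the square but use it with the square. Remark 3 covers the printed form as well. Under (i) and (ii), the noise $e=\hat r-\hat K\varphi_1=(\hat r-\hat K\varphi)+\Delta\varphi_0$ satisfies

$$\mathbb E\|e\|^2\le2(\delta_n+\rho_{1,n}). \tag{2}$$

This is the only place where the failure of identification enters.

**Theorem 1** (BF, Theorem 1). *Under Assumptions 1 and 2,*

$$\mathbb E\|\hat\varphi-\varphi_1\|^2\lesssim\frac{\delta_n+\rho_{1,n}}{\alpha}+\rho_{2,n}\,\alpha^{\beta\wedge1-1}+\alpha^{\beta\wedge2}.$$

For the uniform rate, write $\|T\|_{2,\infty}=\sup_{\|f\|\le1}\|Tf\|_\infty$.

**Assumption 3.** *$\mathcal E$ is the $L_2$ space of a finite measure, $\|K^*\|_{2,\infty}<\infty$, and $\mathbb E\|\Delta^*\|_{2,\infty}^2\le\xi_n$ for a bounded sequence $\xi_n$.*

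Finiteness of the measure gives $\|f\|\lesssim\|f\|_\infty$. BF use it tacitly, through the inequality they take from Rajan (2003).

**Theorem 2** (BF, Theorem 2). *Under Assumptions 1, 2, and 3 with $\beta>1$,*

$$\mathbb E\|\hat\varphi-\varphi_1\|_\infty\lesssim\frac{\delta_n^{1/2}+\rho_{1,n}^{1/2}}{\alpha}+\frac{\xi_n^{1/2}}{\alpha^{1/2}}+\rho_{2,n}^{1/2}\,\alpha^{\frac\beta2\wedge1-1}+\alpha^{\frac{\beta-1}2\wedge1}.$$

The third term is that of the 2018 version, and it is no larger than its 2017 counterpart.

Both theorems are proved in Appendix B from the following deterministic inequality.

**Lemma 1.** *For all $\phi\in\mathcal E$ and $w\in\mathcal F$,*

$$\|\hat\varphi-\phi\|^2+\alpha\|\hat w-w\|^2\le\|\hat K^*w-\phi\|^2+\alpha^{-1}\|\hat r-\hat K\phi-\alpha w\|^2 .$$

*Proof.* Put $h=\hat\varphi-\phi$ and $k=\hat w-w$. By (1), the right side equals

$$\|h-\hat K^*k\|^2+\alpha^{-1}\|\hat Kh+\alpha k\|^2=\|h\|^2+\alpha\|k\|^2+\|\hat K^*k\|^2+\alpha^{-1}\|\hat Kh\|^2,$$

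since the cross terms $\mp2\langle\hat Kh,k\rangle$ cancel. □

## 3 Conclusion

Under the assumptions above, the rates for the Tikhonov estimator follow from its first-order conditions and the usual bounds on the population bias. Appendix A shows that the $L_2$ rate for general schemes needs only a scalar growth bound on the source function in place of operator monotonicity. Neither argument uses injectivity or compactness of $K$.

## Appendix A: General regularization schemes

As in BF, suppose that $\|K^*K\|$ and $\|\hat K^*\hat K\|$ are at most a constant $\Lambda$. Let $0<\alpha\le\Lambda\wedge1$. For a bounded Borel function $g_\alpha$ on $[0,\Lambda]$, put

$$\hat\varphi=g_\alpha(\hat K^*\hat K)\hat K^*\hat r,\qquad q(\lambda)=1-\lambda g_\alpha(\lambda).$$

The source functions belong to one of two families:

- *power:* $s_\beta(\lambda)=\lambda^{\beta/2}$;
- *logarithmic:* $s_\beta(\lambda)=\log^{-\beta/2}(1/\lambda)$, with $s_\beta(0)=0$ and $\Lambda<1$.

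**Assumption 4.** *$0<\beta<\beta_0<\infty$, and $\beta\le2$ in the power case.*

**Assumption 5.** *There are constants $c_1,c_3>0$ and $c_2\ge1$, independent of $\alpha$, such that on $[0,\Lambda]$*

$$\text{(i) } |g_\alpha(\lambda)|\lambda^{1/2}\le c_1\alpha^{-1/2},\qquad \text{(ii) } |q(\lambda)|\le1,$$

$$\text{(iii) } |q(\lambda)|s_{\beta_0}(\lambda)\le c_2s_{\beta_0}(\alpha),\qquad \text{(iv) } |g_\alpha(\lambda)|\le c_3\alpha^{-1}.$$

These conditions follow from Assumptions 9 and 10 of BF and their restriction $\beta\le2$. In particular, the strict inequality $\beta<\beta_0$ is theirs.

Write $s=s_\beta$ and $\theta=\beta/\beta_0<1$, so that $s=s_{\beta_0}^\theta$. The function $s$ is continuous and increasing, and for some $\kappa=\kappa(\beta,\Lambda)\ge1$,

$$\frac{s(\lambda)}{t+\lambda}\le\kappa\,\frac{s(t)}t,\qquad 0\le\lambda\le\Lambda,\quad0<t\le\Lambda. \tag{3}$$

For $\lambda\le t$ this is monotonicity. For $u=\lambda/t\ge1$, the ratio $s(\lambda)/s(t)$ is $u^{\beta/2}\le u$ in the power case. In the logarithmic case it is at most $(1+\log u/\log(1/\Lambda))^{\beta/2}\le\kappa u$.

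**Lemma 2.** *Let $A$ and $B$ be self-adjoint with spectra in $[0,\Lambda]$, and let $\eta=\|A-B\|$. Under Assumptions 4 and 5 (ii)–(iii), for every $\psi$,*

$$\|q(B)s(A)\psi\|^2\le9\kappa^2\|\psi\|^2\left(s^2(\eta)+\frac{c_2^{2\theta}}{1-\theta}\,s^2(\alpha)\right).$$

*Proof.* For $y\in(0,1)$, let $S_y=\{\lambda\in[0,\Lambda]:q^2(\lambda)>y\}$, $P_y=\mathbb 1_{S_y}(B)$, and $t=\sup(S_y\cup\{\alpha,\eta\})$. Since $\eta\le\Lambda$, we have $0<t\le\Lambda$. The triangle inequality gives $\|P_y(tI+A)\|\le t+\|P_yB\|+\eta\le3t$. Hence, by (3),

$$\|P_ys(A)\|\le\|P_y(tI+A)\|\,\|(tI+A)^{-1}s(A)\|\le3\kappa\,s(t). \tag{4}$$

By (iii), $s^2\le(c_2^2/y)^\theta s^2(\alpha)$ on $S_y$, so

$$s^2(t)\le s^2(\eta)+(c_2^2/y)^\theta s^2(\alpha).$$

By (ii), $q^2=\int_0^1\mathbb 1_{S_y}\,\mathrm dy$. Integrating this against the spectral measure of $B$ at the vector $s(A)\psi$ gives

$$\|q(B)s(A)\psi\|^2=\int_0^1\|P_ys(A)\psi\|^2\,\mathrm dy .$$

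Insert the two preceding bounds and use $\int_0^1y^{-\theta}\mathrm dy=1/(1-\theta)$. □

**Theorem 3** (BF, Theorem 8). *Suppose that Assumptions 2 (i)–(ii), 4, and 5 (i)–(iii) hold, that $\varphi_1=s_\beta(K^*K)\psi$, and that $\mathbb E\,s_\beta^2(\|\hat K^*\hat K-K^*K\|)\le\rho_{3,n}$. Then*

$$\mathbb E\|\hat\varphi-\varphi_1\|^2\lesssim\frac{\delta_n+\rho_{1,n}}\alpha+\rho_{3,n}+s_\beta^2(\alpha).$$

*Proof.* With $B=\hat K^*\hat K$,

$$\hat\varphi-\varphi_1=g_\alpha(B)\hat K^*e-q(B)\varphi_1 .$$

For the first term, use (2) and $\|g_\alpha(B)\hat K^*\|^2=\|Bg_\alpha^2(B)\|\le c_1^2/\alpha$. For the second, use Lemma 2 with $A=K^*K$. □

BF denote our $\rho_{3,n}$ by $\rho_{2,n}$. Their restriction $\beta\le2$ is not needed here in the logarithmic case.

**Remark 1.** Suppose that $\lambda|q(\lambda)|\le c\alpha$, as is the case for Tikhonov, iterated Tikhonov, spectral cut-off, and Landweber–Fridman regularization. Then the integration can be skipped. With $t=\alpha\vee\eta$ we have $\|q(B)(tI+A)\|\le(2+c)t$, and (3) gives $\|q(B)s(A)\|\le(2+c)\kappa\,s(t)$ directly. For these schemes the endpoint $\beta=\beta_0=2$ is therefore covered too.

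The next result is the uniform counterpart of Theorem 3. It differs from Theorem 9 of BF in containing $\xi_n$ and in measuring the operator error on $KK^*$, where the source condition is imposed.

**Theorem 4.** *Suppose that Assumptions 2 (i)–(ii), 3, 4, and 5 hold, that $\varphi_1=K^*s_\beta(KK^*)\psi$, and that $\mathbb E\,s_\beta^2(\|\hat K\hat K^*-KK^*\|)\le\rho_{4,n}$. Then*

$$\mathbb E\|\hat\varphi-\varphi_1\|_\infty\lesssim\frac{\delta_n^{1/2}+\rho_{1,n}^{1/2}}\alpha+\frac{\xi_n^{1/2}}{\alpha^{1/2}}+\rho_{4,n}^{1/2}+s_\beta(\alpha).$$

*Proof.* Put $v=s(KK^*)\psi$ and $B=\hat K\hat K^*$. Since $\hat\varphi=\hat K^*g_\alpha(B)\hat r$ and $\hat r=e+Bv-\hat K\Delta^*v$,

$$\hat\varphi-\varphi_1=\hat K^*\left[g_\alpha(B)e-g_\alpha(B)\hat K\Delta^*v-q(B)v\right]+\Delta^*v .$$

The bracket has norm at most $c_3\alpha^{-1}\|e\|+c_1\alpha^{-1/2}\|\Delta^*v\|+\|q(B)v\|$. Bound the second moments of these three terms by (2), by $\|\Delta^*v\|\lesssim\|\Delta^*v\|_\infty\lesssim\|\Delta^*\|_{2,\infty}$, and by Lemma 2 with $A=KK^*$. The claim follows from the Cauchy–Schwarz inequality, since $\mathbb E\|\hat K^*\|_{2,\infty}^2\lesssim1$ and $\mathbb E\|\Delta^*v\|_\infty\lesssim\xi_n^{1/2}$. □

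**Remark 2.** A term in $\xi_n$ is necessary. Assuming only that $\xi_n$ is bounded, Theorem 9 of BF asserts the rate

$$(\delta_n^{1/2}+\rho_{1,n}^{1/2})/\alpha+(\rho_{3,n}/\alpha)^{1/2}+s_\beta(\alpha).$$

Take $\mathcal E=L_2[0,1]$, $\mathcal F=\mathbf R$, $\varphi=\varphi_1=1$, and for $n\ge2$

$$K\phi=\int_0^1\phi,\qquad\hat K\phi=\int_0^1\phi\,u_n,\qquad u_n=1+\mathbb 1_{[0,1/n]},\qquad\hat r=\hat K\varphi .$$

Their hypotheses hold for the Tikhonov scheme with $s_1(\lambda)=\lambda^{1/2}$, $\delta_n=\rho_{1,n}=1/n$, $\rho_{3,n}=O(n^{-1/2})$, and $\xi_n=1$. For $\alpha=n^{-1/4}$ the asserted rate is $O(n^{-1/8})$. However, $\hat\varphi=cu_n$ for some real $c$, so

$$\|\hat\varphi-\varphi_1\|_\infty=|c-1|\vee|2c-1|\ge1/3 .$$

## Appendix B: Proofs

*Proof of Theorem 1.* Let $b=\alpha(\alpha I+K^*K)^{-1}\varphi_1$ and $w=Kb/\alpha$, so that $K^*w=\varphi_1-b$. Lemma 1 with this $w$ and $\phi=\varphi_1-b$ reads

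$$\|\hat\varphi-\varphi_1+b\|^2+\alpha\|\hat w-w\|^2\le\|\Delta^*w\|^2+\alpha^{-1}\|e+\Delta b\|^2. \tag{5}$$

The vectors $b$ and $w$ are deterministic. For $\gamma\ge0$ and $0\le\lambda\le\|K\|^2$,

$$\frac{\lambda^\gamma}{\alpha+\lambda}\lesssim\alpha^{\gamma\wedge1-1}, \tag{6}$$

because $\lambda^\gamma\alpha^{1-\gamma}\le\alpha+\lambda$ if $\gamma\le1$, and $\lambda^{\gamma-1}$ is bounded otherwise. Taking $\gamma=\beta/2$ and $\gamma=(\beta+1)/2$ gives

$$\|b\|^2\lesssim\alpha^{\beta\wedge2},\qquad\|w\|^2=\|(K^*K)^{1/2}b\|^2/\alpha^2\lesssim\alpha^{\beta\wedge1-1}.$$

Taking expectations in (5) and using (2),

$$\mathbb E\|\hat\varphi-\varphi_1\|^2\lesssim\frac{\delta_n+\rho_{1,n}}\alpha+\rho_{2,n}\left(\|w\|^2+\frac{\|b\|^2}\alpha\right)+\|b\|^2 .$$

Since $\alpha^{\beta\wedge2-1}\le\alpha^{\beta\wedge1-1}$, this is the claim. □

*Proof of Theorem 2.* Keep $b$ and $w$. By (1),

$$\hat\varphi-\varphi_1=\hat K^*(\hat w-w)+\Delta^*w-b .$$

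Since $\beta>1$, we have $\|w\|\lesssim1$, and so $\mathbb E\|\Delta^*w\|^2\lesssim\mathbb E\|\Delta^*w\|_\infty^2\lesssim\xi_n$. The second term on the left of (5) then gives

$$\mathbb E\|\hat w-w\|^2\lesssim\frac{\xi_n}\alpha+\frac{\delta_n+\rho_{1,n}}{\alpha^2}+\rho_{2,n}\,\alpha^{\beta\wedge2-2}.$$

As $\mathbb E\|\hat K^*\|_{2,\infty}^2\lesssim1$, the Cauchy–Schwarz inequality bounds $\mathbb E\|\hat K^*(\hat w-w)+\Delta^*w\|_\infty$ by the first three terms of the claim, up to a constant.

Finally, the polar decomposition gives $(K^*K)^{1/2}=K^*U$ with $\|U\|\le1$. By (6),

$$\|b\|_\infty\le\|K^*\|_{2,\infty}\left\|\alpha(\alpha I+K^*K)^{-1}(K^*K)^{\frac{\beta-1}2}\psi\right\|\lesssim\alpha^{\frac{\beta-1}2\wedge1}.\qquad\square$$

**Remark 3.** Theorems 1 and 2 remain true if Assumption 2 (ii) is replaced by $\mathbb E\|\Delta\varphi_0\|\le\rho_{1,n}$, with constants that also depend on $\|\varphi_0\|$.

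The estimator is linear in $\hat r=(\hat r-\hat K\varphi_0)+\hat K\varphi_0$. The proofs above apply to the first summand with $\rho_{1,n}=0$. Let $(\hat\varphi',\hat w')$ solve (1) for the second summand $\hat K\varphi_0=\Delta\varphi_0$, and put $N^2=\|\hat\varphi'\|^2+\alpha\|\hat w'\|^2$.

Lemma 1 at $(0,0)$ gives $N\le\alpha^{-1/2}\|\Delta\varphi_0\|$, and at $(\varphi_0,0)$ it gives $N\le2\|\varphi_0\|$. Multiplying these bounds gives $\mathbb EN^2\lesssim\rho_{1,n}/\alpha$. This is the term required in Theorem 1. Since $\hat\varphi'=\hat K^*\hat w'$, it also gives $\mathbb E\|\hat\varphi'\|_\infty\lesssim\rho_{1,n}^{1/2}/\alpha$, the term required in Theorem 2.
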